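# A Short Proof of the Representational Transfer Rate for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of He, Li, Liu, Qin and Xie (2024) on transferring singular subspaces to a noisy matrix completion task. Three matrix identities linearize each source projector, with a remainder bound valid for noise of any size. The rest is a calculation of first and second moments. The printed theorem omits a non-degeneracy condition on the target design, and we show that it is false without one. We prove a form of the bound that needs no added condition, and deduce the stated rate under a coherence condition that is sharp in order. The conditions on the sources are relaxed along the way.

## 1. Introduction

Transfer learning uses related studies to estimate a parameter that its own sample determines poorly. In matrix completion, a target study $k=0$ and source studies $k\in[K]=\{1,\dots,K\}$ each have a low-rank matrix $\Theta_k^*\in\mathbb R^{p\times q}$, with $p\ge q$. We observe
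$$
y_{k,i}=\langle\Theta_k^*,X_{k,i}\rangle+(pq)^{-1/2}\xi_{k,i},\qquad i\in[n_k].
$$
Here $X_{k,i}$ is uniform on $\{e_ae_b^\top:a\in[p],b\in[q]\}$. The observations are i.i.d. within each study, and the studies are independent.

### 1.1 Representational similarity

Sources may help because they are close to the target as matrices; see Liu and Weng (2025). He et al. (2024) ask only that their singular subspaces lie near two common subspaces. Let $\Theta_k^*=U_k^*\Lambda_k^*V_k^{*\top}$ be the compact singular value decomposition, of rank $r_k$. They assume that, for some $U\in\mathbb R^{p\times p_0}$ and $V\in\mathbb R^{q\times q_0}$ with orthonormal columns,
$$
\Theta_0^*=UU^\top\Theta_0^*VV^\top,\qquad \|U_\perp^\top U_k^*\|_F\le h,\quad \|V_\perp^\top V_k^*\|_F\le h\quad(k\in[K]). \tag{1}
$$
Their estimator $\hat\Theta_0$ averages the source projectors and then fits a small regression to the target. With $N=\sum_{k\in[K]}n_k$ and $r\ge\max_kr_k$, their Theorem 1 states that
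$$
\|\hat\Theta_0-\Theta_0^*\|_F^2=O_p(\rho),\qquad \rho:=\frac{rp\log p}{N}+h^2+\frac{p_0q_0}{n_0}. \tag{2}
$$

### 1.2 Closely related works

Averaging projectors works because their first-order errors cancel and only a second-order bias remains. We take this principle from Fan et al. (2019); see also Zheng and Tang (2022), Li et al. (2024) and Yang and Ma (2025).

The first-order term is classical (Li and Vaccaro, 1991). The remainder is usually controlled by a separate small-noise perturbation theorem, such as the resolvent bound of Koltchinskii and Lounici (2016), Lemma 2 of Fan et al. (2019), or the infinite series of Xia (2021). Xia and Yuan (2021) apply that series to the debiased matrices used below. Vu et al. (2021) give a remainder bound for the truncated singular value decomposition under noise of any size.

### 1.3 Contributions and notations

Our first contribution is the proof. The perturbation theorem is replaced by a few lines of algebra (Lemma 1). Because the resulting bound holds for every noise matrix, we can simply take its expectation. We need no contour integrals, series, tail bounds for projectors, or union bound over the sources. The target step uses Chebyshev's inequality and needs no row-wise analysis of the estimated subspaces. Beyond textbook facts, the only input is the general moment inequality (S4).

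Second, we correct the statement. The printed assumptions allow the target sample to miss the support of $\Theta_0^*$, so (2) cannot follow from them alone. We identify the missing condition and show that it is needed.

He et al. prove their theorem in a supplement that was not available to us. Our comparison of methods is therefore with the works in Section 1.2.

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\lambda_i$ for the $i$-th singular value, and $A^+$ for the pseudoinverse. Put $P_U=UU^\top$, $P_k^*=P_{U_k^*}$, $Q_k^*=P_{V_k^*}$ and $w_k=n_k/N$. Limits are taken as $n_0,n_k,p,q\to\infty$. Constants in $\lesssim$ do not depend on these quantities, on $k$, or on $K$.

## 2. Oracle Transfer Learning Procedure

We recall Algorithm 1 of He et al. (2024).

1. **Debiasing.** Split source $k$ into a fixed number $J$ of equal folds $\mathcal D_k^j$. Compute a crude estimator $\dot\Theta_k^{-j}$ from the other folds of that source. Set $\tilde\Theta_k=J^{-1}\sum_j\tilde\Theta_k^j$, where
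$$
\tilde\Theta_k^j=\dot\Theta_k^{-j}+\frac{Jpq}{n_k}\sum_{i\in\mathcal D_k^j}\big(y_{k,i}-\langle\dot\Theta_k^{-j},X_{k,i}\rangle\big)X_{k,i}.
$$
2. **Subspace integration.** Let $\tilde P_k$ and $\tilde Q_k$ project onto the leading $r_k$ left and right singular vectors of $\tilde\Theta_k$. Let $\hat U$ and $\hat V$ hold the leading $p_0$ and $q_0$ eigenvectors of $\tilde\Sigma_U=\sum_{k\in[K]}w_k\tilde P_k$ and $\tilde\Sigma_V=\sum_{k\in[K]}w_k\tilde Q_k$.
3. **Target estimation.** Regress $y_{0,i}$ on $\hat U^\top X_{0,i}\hat V$ by least squares to get $\hat\Gamma_0$. Return $\hat\Theta_0=\hat U\hat\Gamma_0\hat V^\top$.

Ties are broken by any fixed measurable rule.

**Assumption 1.** $\max_{j\in[J],k\in[K]}\|\dot\Theta_k^{-j}-\Theta_k^*\|_\infty=O_p\{(pq)^{-1/2}\}$.

He et al. require the smaller order $o_p\{(pq)^{-1/2}\sigma_k\}$, where $\sigma_k$ is the bounded noise level. We read their requirement as holding simultaneously over $j$ and $k$, which is automatic for bounded $K$.

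## 3. Oracle Theory

The remaining assumptions are those of He et al.

**Assumption 2.** For $0\le k\le K$, the noise $\xi_{k,i}$ is independent of $X_{k,i}$, has mean zero and variance $\sigma_k^2$, and has sub-Gaussian norm $\|\xi_{k,i}\|_{\psi_2}\lesssim\sigma_k\le C$.

**Assumption 3.** The dimensions $p_0,q_0$ are bounded. For $0\le k\le K$, we have $r_k\le r\le\min(p_0,q_0)$, and the nonzero singular values of $\Theta_k^*$ lie in $[c,C]$ for constants $c,C>0$.

**Assumption 4.** Let $\Sigma_U=\sum_{k\in[K]}w_kP_k^*$ and $\Sigma_V=\sum_{k\in[K]}w_kQ_k^*$. For a constant $g>0$, we have $U^\top\Sigma_UU\succeq g^2I$ and $V^\top\Sigma_VV\succeq g^2I$. Condition (1) holds with $h$ sufficiently small; $h\le g^2/10$ is enough.

Let $\hat\kappa$ be the smallest eigenvalue of the normalized Gram matrix of the target regression,
$$
\frac1{n_0}\sum_{i=1}^{n_0}z_iz_i^\top,\qquad z_i=\sqrt{pq}\,\operatorname{vec}(\hat U^\top X_{0,i}\hat V).
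$$
This matrix has expectation $I$. For matrices $A$ and $B$ with $p$ and $q$ rows, define
$$
\mu(A,B)=pq\max_{a,b}\|A^\top e_a\|^2\|B^\top e_b\|^2,\qquad
\mu=\min\Big\{\mu(U,V),\ \max_{k,l\in[K]}\mu(U_k^*,V_l^*)\Big\}.
$$

**Theorem 1 (Transfer rate).** *Suppose that Assumptions 1–4 hold, that $n_k\gtrsim p\log^2p$ for $k\in[K]$, and that $K\lesssim\{N/(p\log p)\}^{1/2}$.*

*(a) We have $\min(\hat\kappa,1)\,\|\hat\Theta_0-\Theta_0^*\|_F^2=O_p(\rho)$. In particular, (2) holds whenever $1/\hat\kappa=O_p(1)$.*

*(b) If $\mu=o(n_0)$, then $1/\hat\kappa=O_p(1)$, and hence (2) holds.*

Some remarks are in order. First, He et al. assume $n_k\gtrsim p\log^\tau p$ with $\tau\ge3$, whereas $\tau=2$ suffices here. Second, $h$ need not tend to zero. Third, the usual incoherence condition, on either the shared subspaces or the sources, makes $\mu$ bounded. Part (b) then asks only that $n_0\to\infty$, however slowly.

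The original statement has no condition on $\hat\kappa$ or $\mu$. The next result shows that one is required. Its first part uses the familiar obstruction of Candès and Recht (2009).

**Proposition 1 (Necessity).**

*(a) There are models satisfying all the hypotheses of He et al., with $n_0\asymp\mu\to\infty$ and $\rho\to0$, over which no estimator is uniformly consistent. Thus (2) fails as printed, and $\mu=o(n_0)$ cannot be relaxed to $\mu=O(n_0)$.*

*(b) Suppose that the target noise is standard normal, $\Pr(\hat\kappa>0)\to1$, and $\rho\lesssim1/n_0$. Then (2) implies $1/\hat\kappa=O_p(1)$.*

The same proof also removes the logarithm from the variance term.

**Corollary 1 (Any number of sources).** *Theorem 1 holds without the condition on $K$ if $\rho$ is replaced by*
$$
\frac{rp}{N}+r\Big(\frac{Kp\log p}{N}\Big)^2+h^2+\frac{p_0q_0}{n_0}.
$$

## 4. Discussion

The proof of Theorem 1 uses three properties of the matrices $\tilde\Theta_k$: independence, unbiasedness, and the bound $\mathbb E\|\tilde\Theta_k-\Theta_k^*\|^2\lesssim p\log p/n_k$. It applies to any source estimators with these properties. Also, if $\max_{k\in[K]}\|\Theta_k^*\|_\infty\lesssim(pq)^{-1/2}$, then $\dot\Theta_k^{-j}=0$ satisfies Assumption 1. In that case the rate is attained without running any completion algorithm on the sources. Complete proofs follow.

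## Supplementary Material

### S1. Two lemmas on a single source

**Lemma 1.** *Let $\Theta$ have rank $s$, with $\lambda_s(\Theta)\ge c$, and let $P=\Theta\Theta^+$. For an arbitrary matrix $E$, let $\tilde P$ project onto $s$ leading left singular vectors of $\Theta+E$. Then, with $L=(I-P)E\Theta^+$,*
$$
\|\tilde P-P-L-L^\top\|_F\le14\sqrt s\,\|E\|^2/c^2 .
$$

*Proof.* Put $\varepsilon=\|E\|/c$ and $D=\tilde P-P$. Let $G=(I-\tilde P)(\Theta+E)$ be the discarded part of the singular value decomposition. Then $G(\Theta+E)^\top=GG^\top$, and $\|G\|=\lambda_{s+1}(\Theta+E)\le\|E\|$ because $\Theta$ has rank $s$. We have the identities
$$
DP=(I-\tilde P)E\Theta^+-G\Theta^+, \tag{S1}
$$
$$
G\Theta^+=G(G-E)^\top(\Theta\Theta^\top)^+, \tag{S2}
$$
$$
D=DP+(DP)^\top+D^2. \tag{S3}
$$
The first is the definition of $G$ multiplied by $\Theta^+$, since $(I-\tilde P)P=-DP$. The second follows from $\Theta^+=\Theta^\top(\Theta\Theta^\top)^+$ and $G\Theta^\top=G(G-E)^\top$. The third is $(P+D)^2=P+D$.

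Orthogonal projectors of equal rank satisfy $\|\tilde P-P\|=\|(I-\tilde P)P\|$ (Golub and Van Loan, 2013, Theorem 2.5.1). So (S1) gives $\|D\|=\|DP\|\le2\varepsilon$, as in Luo et al. (2021). Identity (S2) gives $\|G\Theta^+\|\le2\varepsilon^2$. By (S1) again,
$$
DP-L=-DE\Theta^+-G\Theta^+ .
$$
This matrix has rank at most $s$ and norm at most $4\varepsilon^2$. The matrix $D^2$ has rank at most $2s$ and norm at most $4\varepsilon^2$. Now (S3) gives the claim, as $8+4\sqrt2<14$. ∎

For the noise we use the following inequality (Tropp, 2016, Theorem I). If $S_1,\dots,S_m$ are independent centred $p\times q$ random matrices with sum $S$, then
$$
(\mathbb E\|S\|^2)^{1/2}\le\sqrt{C_{p,q}\,v}+C_{p,q}\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}. \tag{S4}
$$
Here $v=\max(\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|)$ and $C_{p,q}=4+8\lceil\log(p+q)\rceil$.

**Lemma 2.** *Suppose that Assumption 2 holds, $n_k\gtrsim p\log^2p$, and $\|\dot\Theta_k^{-j}-\Theta_k^*\|_\infty\le M(pq)^{-1/2}$ surely, for all $j$ and a constant $M$. Then $E_k=\tilde\Theta_k-\Theta_k^*$ satisfies*
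$$
\mathbb EE_k=0,\qquad \mathbb E\|E_k\|^2\lesssim p\log p/n_k .
$$

*Proof.* By convexity it suffices to treat one fold. Condition on the other folds and drop the index $k$. Put
$$
m=n/J,\qquad \Delta=\dot\Theta^{-j}-\Theta^*,\qquad \zeta_i=\xi_i-\sqrt{pq}\,\langle\Delta,X_i\rangle,\qquad Y_i=\sqrt{pq}\,\zeta_iX_i .
$$
Uniform sampling gives $\mathbb EY_i=-\Delta$. Hence $\tilde\Theta^j-\Theta^*$ is the sum of the independent centred matrices $S_i=(Y_i-\mathbb EY_i)/m$.

We have $\mathbb E(\zeta_i^2\mid X_i)\le\sigma^2+M^2$, $\mathbb EX_iX_i^\top=I/p$ and $\mathbb EX_i^\top X_i=I/q$. Centring only decreases matrix second moments, so
$$
v\le(\sigma^2+M^2)\,p/m. \tag{S5}
$$
Also $\|S_i\|\le p(|\xi_i|+2M)/m$, and $\mathbb E\max_i\xi_i^2\lesssim\log n$ for sub-Gaussian variables. Thus (S4) yields
$$
\mathbb E\|\tilde\Theta^j-\Theta^*\|^2\lesssim\frac{p\log p}{n}\Big(1+p\log p\cdot\frac{\log n}{n}\Big).
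$$
The bracket is bounded, because $(\log n)/n$ is decreasing for $n\ge3$ and $n\gtrsim p\log^2p$. ∎

### S2. Proof of Theorem 1(a)

We may assume the sure bound in Lemma 2. Indeed, replace $\dot\Theta_k^{-j}$ by $\Theta_k^*$ whenever its own entrywise error exceeds $M(pq)^{-1/2}$. The replacement still depends only on the other folds of source $k$. By Assumption 1, the probability that anything changes is eventually as small as we please when $M$ is large. So $O_p$ statements transfer back to the original procedure.

**Step 1: averaging.** The matrices $L_k=(I-P_k^*)E_k(\Theta_k^*)^+$ are independent and centred, so their variances add. Lemma 1 therefore gives
$$
\mathbb E\|\tilde\Sigma_U-\Sigma_U\|_F\le2\Big(\sum_kw_k^2\,\mathbb E\|L_k\|_F^2\Big)^{1/2}+\frac{14\sqrt r}{c^2}\sum_kw_k\,\mathbb E\|E_k\|^2. \tag{S6}
$$
The same argument applies to $V$ after transposition. Put $\eta=\|\tilde\Sigma_U-\Sigma_U\|_F+\|\tilde\Sigma_V-\Sigma_V\|_F$. Since $\|L_k\|_F^2\le r\|E_k\|^2/c^2$, Lemma 2 and the condition on $K$ give
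$$
\mathbb E\eta\lesssim\Big(\frac{rp\log p}{N}\Big)^{1/2}+\sqrt r\,\frac{Kp\log p}{N}\lesssim\Big(\frac{rp\log p}{N}\Big)^{1/2}. \tag{S7}
$$

**Step 2: the shared subspaces.** We use the variational argument of Vu and Lei (2013). Let $\Sigma_0=P_U\Sigma_UP_U$, so that $\Sigma_0\succeq g^2P_U$. By (1), $\|P_k^*-P_UP_k^*P_U\|_F\le2h$, and hence $\|\tilde\Sigma_U-\Sigma_0\|_F\le\eta+2h$. The projector $P_{\hat U}$ maximizes $\langle\tilde\Sigma_U,\cdot\rangle$ among projectors of rank $p_0$. Therefore
$$
\frac{g^2}{2}\|P_U-P_{\hat U}\|_F^2=g^2\langle P_U,I-P_{\hat U}\rangle\le\langle\Sigma_0,I-P_{\hat U}\rangle=\langle\Sigma_0,P_U-P_{\hat U}\rangle\le\langle\Sigma_0-\tilde\Sigma_U,P_U-P_{\hat U}\rangle .
$$
By the Cauchy–Schwarz inequality and symmetry,
$$
\max\big(\|P_U-P_{\hat U}\|_F,\ \|P_V-P_{\hat V}\|_F\big)\le(2\eta+4h)/g^2. \tag{S8}
$$
The part of the target that the representations miss is
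$$
R:=\Theta_0^*-P_{\hat U}\Theta_0^*P_{\hat V}=(P_U-P_{\hat U})\Theta_0^*+P_{\hat U}\Theta_0^*(P_V-P_{\hat V}).
$$
Thus $\|R\|_F\lesssim\eta+h$.

**Step 3: the regression.** Condition on the sources, and write $\mathbb E_0$ for the conditional expectation. Let $W=\hat V\otimes\hat U$ and $x_i=\sqrt{pq}\operatorname{vec}X_{0,i}$. Then $W^\top W=I$, $\mathbb E_0x_ix_i^\top=I$ and $z_i=W^\top x_i$. With $\gamma=W^\top\operatorname{vec}\Theta_0^*$, the target model reads
$$
\sqrt{pq}\,y_{0,i}=z_i^\top\gamma+b_i+\xi_{0,i},\qquad b_i=x_i^\top\operatorname{vec}R .
$$
Let $Z$ have rows $z_i^\top$, let $H$ project onto its column space, and let $\hat\gamma=\operatorname{vec}\hat\Gamma_0$. Every least squares solution satisfies $Z(\hat\gamma-\gamma)=H(b+\xi_0)$. The noise is centred and independent of $(H,b)$, and $\operatorname{tr}H\le p_0q_0$. Hence
$$
\mathbb E_0\big(\hat\kappa\|\hat\gamma-\gamma\|^2\big)\le\frac1{n_0}\mathbb E_0\|H(b+\xi_0)\|^2\le\|R\|_F^2+\frac{\sigma_0^2p_0q_0}{n_0}.
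$$
By orthogonality, $\|\hat\Theta_0-\Theta_0^*\|_F^2=\|\hat\gamma-\gamma\|^2+\|R\|_F^2$. It follows that
$$
\mathbb E_0\big\{\min(\hat\kappa,1)\|\hat\Theta_0-\Theta_0^*\|_F^2\big\}\lesssim\eta^2+h^2+p_0q_0/n_0 .
$$
Markov's inequality and (S7) finish the proof. ∎

### S3. Proof of Theorem 1(b)

The vectors $z_i$ need not be uniformly bounded, but we need only a lower bound on their Gram matrix. In the spirit of truncation arguments for lower tails (Oliveira, 2016), we compare them with bounded vectors.

Take deterministic matrices $0\preceq A\preceq I_p$ and $0\preceq B\preceq I_q$ with $\mu(A,B)\le\mu$, to be chosen below. Put $T=B\otimes A$ and $t_i=W^\top Tx_i$, so that $\|t_i\|^2\le\mu$. Since $(z_i-t_i)(z_i-t_i)^\top\succeq0$,
$$
z_iz_i^\top\succeq F_i:=z_it_i^\top+t_iz_i^\top-t_it_i^\top .
$$
Since $0\preceq T\preceq I$,
$$
\mathbb E_0F_i=W^\top(2T-T^2)W\succeq W^\top TW=(\hat V^\top B\hat V)\otimes(\hat U^\top A\hat U).
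$$
Moreover, $\|F_i\|_F\le\sqrt\mu\,(2\|z_i\|+\|t_i\|)$, and both $\mathbb E_0\|z_i\|^2$ and $\mathbb E_0\|t_i\|^2$ are at most $p_0q_0$. Thus $\mathbb E_0\|F_i\|_F^2\le9\mu p_0q_0$. Chebyshev's inequality for the average of the $F_i$ gives
$$
\hat\kappa\ge\lambda_{\min}(\hat U^\top A\hat U)\,\lambda_{\min}(\hat V^\top B\hat V)-O_p\big(\sqrt{\mu/n_0}\big). \tag{S9}
$$

It remains to choose $A$ and $B$. Note that $\eta=o_p(1)$ by (S7).

- If $\mu=\mu(U,V)$, take $(A,B)=(P_U,P_V)$. We have $\hat U^\top P_U\hat U=I+\hat U^\top(P_U-P_{\hat U})\hat U$, and likewise for $V$. By (S8) and $h\le g^2/10$, each factor in (S9) is at least $3/5-o_p(1)$.
- Otherwise take $(A,B)=(\Sigma_U,\Sigma_V)$. The triangle inequality gives $\mu(A,B)\le\mu$. By Weyl's inequality and Assumption 4, $\lambda_{\min}(\hat U^\top\Sigma_U\hat U)\ge\lambda_{p_0}(\tilde\Sigma_U)-\eta\ge g^2-2\eta$, and likewise for $V$.

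In both cases $\hat\kappa$ exceeds a positive constant with probability tending to one. ∎

### S4. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (a) Take $p=q$, $K=r=p_0=q_0=1$, $J=2$, standard normal noise, and
$$
U=V=e_1,\qquad \Theta_1^*=e_1e_1^\top,\qquad \Theta_0^*=\theta e_1e_1^\top,\qquad \theta\in\{1,2\}.
$$
Let $n_0=p^2$ and $n_1=2p^3$, and let the crude estimators be exact. All the hypotheses of He et al. hold with $h=0$ and $g=1$. Also $\mu=n_0$ and $\rho\to0$.

With probability $(1-p^{-2})^{p^2}\ge1/4$, the target sample misses the entry $(1,1)$. On this event the data have the same law for both values of $\theta$. The two targets are at Frobenius distance $1$. So, for one of the two values, any given estimator has error at least $1/2$ with probability at least $1/8$.

(b) Condition on the sources and the target design, with $\hat\kappa>0$. The component of $\hat\gamma-\gamma$ along a unit eigenvector for $\hat\kappa$ is normal with variance $1/(n_0\hat\kappa)$. Its density is at most $(n_0\hat\kappa)^{1/2}/2$. Hence, for $t,\delta>0$,
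$$
\Pr(0<\hat\kappa\le\delta)\le\Pr\big(n_0\|\hat\Theta_0-\Theta_0^*\|_F^2>t\big)+\sqrt{t\delta}.
$$
Choose $t$ large and then $\delta$ small. ∎

*Proof of Corollary 1.* By (S5) and convexity over the folds, $\mathbb E\|E_ku\|^2\lesssim p\|u\|^2/n_k$ for every fixed vector $u$. Applying this to the columns of $(\Theta_k^*)^+$ gives $\mathbb E\|L_k\|_F^2\lesssim rp/n_k$. Then (S6) gives
$$
\mathbb E\eta\lesssim(rp/N)^{1/2}+\sqrt r\,Kp\log p/N .
$$
This tends to zero because $N\gtrsim Kp\log^2p$. Use it in place of (S7); the rest of the proof is unchanged. ∎
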